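# The sequencing cost of unknown capture bias in chemical mapping of RNA structure

Claude

*Autonomous unpublished manuscript*

**SHAPE-Seq infers the reactivities of the $n$ nucleotides of an RNA from the positions where reverse transcription stops. Its standard model treats all cDNA fragments as equally likely to be sequenced. We give each fragment an unknown capture efficiency, common to all channels, and take modification rates to be proportional to reagent dose. A control and two doses in ratio 1:2 then determine the reactivities through an explicit recursion. We find the cost of this correction, up to constant factors, when all per-site modification and drop-off rates are of order $1/n$ and the log-efficiencies have magnitude at most $\eta=O(1)$. With one reagent and $N$ reads, the minimax mean squared relative error is of order $\min\{1,\ n/N+\min(\eta^2,n^4/N)\}$, even if every dose is chosen adaptively. The original two-channel estimator, clipped to the known range of rates, is therefore optimal up to a constant until $N$ reaches $n^4/\eta^2$. A fixed accuracy costs only $O(n^3)$ reads if the efficiencies are independent and identically distributed, or if a second reagent contrasts with the first at bounded intervals. Against worst-case bias, no fixed number of reagents lowers the exponent below three.**

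chemical mapping | ligation bias | experimental design | minimax estimation | RNA folding

In SHAPE-Seq, a reagent marks flexible nucleotides, reverse transcriptase halts at the first mark, and the resulting fragments are counted by sequencing (1, 2). Aviran et al. (1) modeled this experiment and derived maximum-likelihood (ML) reactivities from one treated channel and one control. Later work put the constrained ML estimate in closed form and examined the loss of the full-length signal (3), studied dose and depth in silico (4), and extended the model to transcriptomes (5).

Before a fragment is counted, it must be ligated to an adapter and usually amplified. The efficiency of these steps depends on the fragment, which has been a concern since the assay was introduced (6). The responses have included improved protocols (7, 8) and empirical corrections for sequence bias (9). In mutational profiling, concentration dependence has been used to separate reactivity from an additive background (10). We know of no earlier identifiability theorem or minimax bound for stop counts with a free multiplicative efficiency at every site.

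Here we show that such efficiencies can be removed exactly, without calibration, by adding one channel. For molecules whose per-site rates are all of order $1/n$, the correction takes on the order of $n^4$ reads, against $n$ when there is no bias. Our main result is that no estimator and no titration of a single reagent avoids this cost in the worst case. The obstruction is an alternating perturbation of the reactivities, and it exists around every such molecule. We then determine how much is gained from random efficiencies and from a second reagent.

## Modeling Capture Bias

As in ref. 1, sites are numbered $1,\dots,n$ from the 3′ end. A read has value $k$ if transcription stops at site $k$, and value $n+1$ if it is complete. Let $\gamma_k\in(0,1)$ be the natural drop-off propensity and put $g_k=-\log(1-\gamma_k)$. At a reference dose, site $k$ is modified at rate $r_k=c\theta_k\ge0$, where $c>0$ and the relative reactivities $\Theta=(\theta_1,\dots,\theta_n)$ sum to one.

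At $x\ge0$ times the reference dose, set $\lambda_k(x)=g_k+xr_k$ and $S_k(x)=\exp(-\sum_{l\le k}\lambda_l(x))$. The fragment distribution is

$$P_x(k)=S_{k-1}(x)-S_k(x)\quad(k\le n),\qquad P_x(n+1)=S_n(x).\tag{1}$$

The cases $x=0$ and $x=1$ are the two channels of ref. 1.

We let a fragment of type $k$ be captured with an unknown relative efficiency $b_k=e^{\beta_k}$, normalized by $b_{n+1}=1$. This fragment is the same cDNA in every channel, and channels can be pooled before ligation (7), so we take $b_k$ to be independent of dose. Reads are drawn from

$$Q_x(k)=\frac{b_kP_x(k)}{\sum_l b_lP_x(l)}.\tag{2}$$

This is a biased sampling model with a nuisance factor shared among samples (11).

It is convenient to divide by the frequency of complete fragments. Define

$$u_k=e^{\sum_{l>k}g_l},\quad t_k=e^{\sum_{l>k}r_l},\quad G_k=\frac{g_k}2+\sum_{l>k}g_l,\quad M_k=\frac{r_k}2+\sum_{l>k}r_l.$$

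The ratios $y_{x,k}=Q_x(k)/Q_x(n+1)$ determine $Q_x$, and for $k\le n$,

$$y_{x,k}=b_k\left(u_{k-1}t_{k-1}^x-u_kt_k^x\right)=2b_k\,e^{G_k+xM_k}\sinh\frac{\lambda_k(x)}2.\tag{3}$$

With $q$ reagents there are $q$ rate vectors $r^1,\dots,r^q$, which share $g$ and $b$. A dose is then a vector $x\in[0,\infty)^q$, and $xr_k$ means $\sum_\nu x_\nu r_k^\nu$.

## Modeling Design and Accuracy

For the risk bounds, fix $K>1$ and let $n\ge8$. A parameter is *regular* if, for every site and reagent,

$$K^{-1}\le nr_k\le K,\qquad K^{-1}\le ng_k\le K,\qquad |\beta_k|\le K.$$

This describes a bounded number of hits and natural stops, spread over the molecule. The *$\rho$-neighborhood* of a parameter is obtained by changing each $\log r_k$, $\log g_k$ and $\beta_k$ by at most $\rho$. The letters $C$ and $\kappa$ denote positive constants that depend only on $K$ unless indicated otherwise, and $\asymp$ denotes equality up to such constants.

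A *design* draws $N$ reads in sequence. The dose for each read may depend on all earlier reads and on external randomization. The *risk* of an estimate is

$$R=n\,\mathbb E\sum_{k=1}^n(\hat\theta_k-\theta_k)^2.$$

For regular parameters this is the mean squared relative error per site, up to constants. With several reagents it refers to the first reagent's profile.

In all upper bounds, reads are divided equally among the channels, up to rounding. Each estimate $\hat r_k$ is *clipped* to $[1/(Kn),K/n]$, and we report $\hat\theta_k=\hat r_k/\hat c$ with $\hat c=\sum_l\hat r_l$. An algorithm that fails reports the uniform profile. Since $\hat c(\hat\theta_k-\theta_k)=\hat r_k-r_k+\theta_k(c-\hat c)$, the Cauchy–Schwarz inequality gives

$$n\sum_k(\hat\theta_k-\theta_k)^2\le Cn\sum_k(\hat r_k-r_k)^2\le C.\tag{4}$$

## Maximum-Likelihood Estimation

Let $X_{x,k}$ be the number of reads of value $k$ at dose $x\in\{0,1,2\}$.

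**Algorithm 1:**

1. For $k\le n$, compute
$$\hat y_{x,k}=\frac{X_{x,k}}{X_{x,n+1}},\qquad \hat m_k=\frac{\hat y_{1,k}}{\hat y_{0,k}},\qquad \hat d_k=\sqrt{\hat m_k^2-\frac{\hat y_{2,k}}{\hat y_{0,k}}}.$$
Fail if any count or radicand is not positive.
2. Set $\hat t_n=1$. For $k=n,\dots,1$, set
$$\hat s_k=\max\left\{1,\frac{\hat m_k-\hat t_k}{\hat d_k}\right\},\qquad \hat t_{k-1}=\hat m_k-\frac{\hat d_k}{\hat s_k}.\tag{5}$$
3. Output $\hat r_k=\log(\hat t_{k-1}/\hat t_k)$.

The logarithms are defined because $\hat d_k<\hat m_k$.

**Theorem 1.** *Let the efficiencies be arbitrary positive numbers. Regularity is not assumed.*

*(a) If all $r_k>0$, then every strictly positive probability vector $\Theta'$ belongs to some parameter with the same $Q_0$ and $Q_1$.*

*(b) The distributions $Q_0,Q_1,Q_2$ determine $r$, and hence $c$ and $\Theta$.*

*(c) If Algorithm 1 does not fail and all $\hat s_k>1$, its unclipped output is the unique ML estimate of $r$.*

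**Proof:** Put $m_k=y_{1,k}/y_{0,k}$. Eq. **3** gives

$$m_k=t_k+(t_{k-1}-t_k)/\gamma_k.\tag{6}$$

In (a), every $m_k$ exceeds 1. Choose $c'>0$ with $e^{c'}<\min_km_k$, and define $t'$ from $r'=c'\Theta'$. Set

$$\gamma'_k=\frac{t'_{k-1}-t'_k}{m_k-t'_k}\in(0,1),\qquad b'_k=\frac{y_{0,k}}{u'_{k-1}-u'_k}.$$

This parameter reproduces every $y_{0,k}$ and $m_k$, and so both channels.

For (b), Eq. **3** is a difference of two exponentials in $x$. The Hankel identity familiar from Prony's method reads

$$y_{1,k}^2-y_{0,k}y_{2,k}=b_k^2u_{k-1}u_k(t_{k-1}-t_k)^2.$$

Let $s_k=e^{g_k/2}$ and $d_k=(m_k^2-y_{2,k}/y_{0,k})^{1/2}$. The identity and Eq. **6** give

$$d_k=\frac{t_{k-1}-t_k}{s_k-s_k^{-1}},\qquad t_k=m_k-d_ks_k,\qquad t_{k-1}=m_k-\frac{d_k}{s_k}.\tag{7}$$

Both $m_k$ and $d_k$ are determined by the three distributions. If $d_k=0$, then $t_{k-1}=t_k$. Otherwise $t_k$ determines $s_k$, which determines $t_{k-1}$. Starting from $t_n=1$ recovers $r$. When all $d_k>0$, it also recovers $g$ and then $b$.

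In (c), the estimates satisfy Eq. **7** with $\hat r_k>0$ and $\hat g_k=2\log\hat s_k>0$. Choose $\hat b_k$ to match $\hat y_{0,k}$. Since $\hat s_k>1$, Eq. **7** determines $(m_k,d_k)$ uniquely, so the fitted model reproduces all three empirical distributions. These are the unique maximizers of the unrestricted multinomial likelihoods. Uniqueness of $\hat r$ follows from (b). ∎

We next follow sampling noise through the recursion. Let the parameter be regular and let each channel have $N_0\asymp N$ reads. Then $Q_x(k)\asymp1/n$ for $k\le n$, while $Q_x(n+1)$, $m_k$ and $d_k$ are all $\asymp1$. Put

$$\varepsilon_{x,k}=\frac{X_{x,k}}{N_0Q_x(k)}-1,$$

and let $\mathcal E$ be the event that all $|\varepsilon_{x,k}|$ are below a sufficiently small constant. On $\mathcal E$, the algorithm does not fail and $\hat d_k\asymp1$. Define the residuals

$$\alpha_k=\hat m_k-\hat d_ks_k-t_k,\qquad \alpha'_k=\hat m_k-\hat d_k/s_k-t_{k-1}.$$

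For an interval $I$ of sites, let

$$Z_I=\max_{I'\subseteq I}\left(\Big|\sum_{k\in I'}(-1)^k\alpha_k\Big|+\Big|\sum_{k\in I'}(-1)^k\alpha'_k\Big|\right),$$

where the maximum is over subintervals.

**Lemma 1.** *If $N\ge n^2$, then $\Pr(\mathcal E^c)\le Cn^2/N$ and $\mathbb E[Z_I^2\mathbf 1_{\mathcal E}]\le C|I|n/N$.*

The proof is in *SI Text*.

**Lemma 2.** *On $\mathcal E$, start Eq. **5** at any index $j$ from any value $\hat t_j$, and put $e_k=\hat t_k-t_k$. There are $\mu_l\in[0,1]$ such that, for $k\le j$,*

$$\left|(-1)^{j-k}e_k-\mu_{k+1}\cdots\mu_j\,e_j\right|\le2Z_{(k,j]}.\tag{8}$$

*Whenever $\hat s_l>1$, one may take $\mu_l=1/(s_l\hat s_l)$.*

**Proof:** Step $l$ applies the map $t\mapsto\hat m_l-\hat d_l^2/\max\{\hat d_l,\hat m_l-t\}$. This map is nonincreasing and 1-Lipschitz, and it sends $t_l+\alpha_l$ to $t_{l-1}+\alpha'_l$. Hence

$$e_{l-1}=\alpha'_l-\mu_l(e_l-\alpha_l)$$

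for some $\mu_l\in[0,1]$. Direct subtraction gives the stated value when $\hat s_l>1$. After iterating, the difference in Eq. **8** consists of two alternating sums, one of the $\alpha_l$ and one of the $\alpha'_l$. Their weights are $\mu_{k+1}\cdots\mu_l$ and $\mu_{k+1}\cdots\mu_{l-1}$, which lie in $[0,1]$ and are nonincreasing in $l$. Summation by parts bounds each sum by $Z_{(k,j]}$. ∎

After clipping we also have

$$|\hat r_k-r_k|\le C(|e_{k-1}|+|e_k|).\tag{9}$$

Indeed, $t_{k-1},t_k\ge1$, so the logarithm is 2-Lipschitz on the relevant range when both errors are at most $1/2$. Otherwise clipping alone gives the bound.

## Limits of Estimation with One Reagent

For $0\le\eta\le K$, let $R^*(n,N,\eta)$ be the infimum, over all one-reagent designs and estimators, of the largest risk among regular parameters with all $|\beta_k|\le\eta$.

**Theorem 2.** *For all $n\ge8$, $N\ge1$ and $0\le\eta\le K$,*

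$$R^*(n,N,\eta)\asymp\min\left\{1,\ \frac nN+\min\left(\eta^2,\frac{n^4}N\right)\right\}.\tag{10}$$

*This order is attained by the clipped two-channel estimator of ref. 1 when $N\eta^2\le n^4$, and by Algorithm 1 otherwise. Moreover, for every regular parameter and $0<\rho\le1$, every one-reagent design and estimator has risk at least $\kappa\min\{\rho^2,n^4/N\}$ somewhere in that parameter's $\rho$-neighborhood.*

The lower bound rests on three lemmas, which hold for any number of reagents. For a vector field $V$ on a parameter space, write $V\psi$ for the derivative of $\psi$ along $V$. The *information per read* along $V$ is

$$\sup_x\sum_kQ_x(k)\,(V\log Q_x(k))^2.$$

The first lemma is a form of the van Trees inequality (12). Its short proof for adaptive designs is in *SI Text*.

**Lemma 3.** *Let the parameter have a compactly supported $C^1$ density $f$. Suppose that, near its support, $V$ and $\psi$ are $C^1$ and the $Q_x(k)$ are positive and $C^1$. If the information per read is at most $I_0$ on the support, then every design and estimator satisfies*

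$$\mathbb E(\hat\psi-\psi)^2\ge\frac{(\mathbb E\,V\psi)^2}{NI_0+J},\qquad J=\mathbb E\left(\frac{\operatorname{div}(fV)}f\right)^2.$$

We now construct directions that carry little information at all doses at once. Call $a\in\mathbb R^n$ *balanced* if it is supported on sites $k>n/2$ and $\sum_ka_kr_k^\nu=0$ for every reagent $\nu$. Its associated direction rescales all rates at a site by the same factor and adjusts the efficiencies to keep the control channel fixed:

$$Vr_k^\nu=a_kr_k^\nu,\qquad Vg_k=a_kg_k,\qquad V\beta_k=-VG_k-a_k\bigl(1+\chi(g_k)\bigr).\tag{11}$$

Here $\chi(\lambda)=(\lambda/2)\coth(\lambda/2)-1$, so $0\le\chi(\lambda)\le\lambda^2/12$.

**Lemma 4.** *At a regular parameter, the information per read along Eq. **11**, for balanced $a$, is at most $C\,\mathcal I(a)$, where*

$$\mathcal I(a)=\frac1n\sum_k\left[\max_\nu(VM_k^\nu)^2+\frac{a_k^2}{n^4}\right].$$

**Proof:** Differentiating Eq. **3** gives

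$$V\log y_{x,k}=\sum_\nu x_\nu VM_k^\nu+a_k\bigl[\chi(\lambda_k(x))-\chi(g_k)\bigr].$$

By balance this vanishes for $k\le n/2$, and $y_{x,n+1}=1$ is constant. Put $|x|=\sum_\nu x_\nu$. The bracket has magnitude at most $C(1+|x|)^2/n^2$. For $n/2<k\le n$ we have $k-1\ge n/3$, so

$$Q_x(k)\le C\lambda_k(x)S_{k-1}(x)\le\frac Cn(1+|x|)e^{-|x|/(3K)}.\tag{12}$$

The information at dose $x$ is the variance of $V\log y_{x,k}$ under $Q_x$. It is therefore at most $C(1+|x|)^5e^{-|x|/(3K)}\mathcal I(a)$, and the prefactor is bounded in $x$. ∎

**Lemma 5.** *Fix a regular parameter and $0<\rho\le1$. Let $a^{(1)},\dots,a^{(p)}$ be balanced vectors with disjoint supports, entries at most $2K$ in magnitude, and $\mathcal I(a^{(i)})\le I_0$. Every design and estimator has risk at least*

$$\frac\kappa n\sum_i\|a^{(i)}\|_2^2\cdot\min\left\{\rho^2,\frac1{NI_0}\right\}$$

*at some point of the $\rho$-neighborhood at which all rates at each site have been rescaled by a common factor.*

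**Proof:** For $z\in[-z_0,z_0]^p$, multiply $g_k$ and all $r_k^\nu$ by $1+\sum_iz_ia_k^{(i)}$, and choose $b(z)$ to keep every $y_{0,k}$ fixed. If $z_0\le1/(4K)$, the multipliers lie in $[1/2,3/2]$. Along the segment from $0$ to $z$, the velocity has the form of Eq. **11** with coefficients $O(z_0)$. Since $\sum_kg_k\le C$, each $\beta_k$ changes by $O(z_0)$. The family thus lies in the $\rho$-neighborhood when $z_0=\kappa\rho$.

The field $\partial/\partial z_i$ has the form of Eq. **11** with the balanced coefficients $a_k^{(i)}/(1+z_ia_k^{(i)})$. Its derivatives of the $M_k^\nu$ do not depend on $z$. Lemma 4, with $3K$ in place of $K$, bounds its information by $CI_0$.

Give the $z_i$ independent densities $z_0^{-1}\cos^2(\pi z_i/2z_0)$ on $[-z_0,z_0]$, for which $J=\pi^2/z_0^2$. The total rate $c$ is constant on the family, so $\partial\theta_k/\partial z_i=a_k^{(i)}\theta_k(0)$, where $\theta_k(0)\ge1/(K^2n)$. Apply Lemma 3 to each $\theta_k$ with $k$ in the support of $a^{(i)}$, and sum over $i$ and $k$. ∎

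The balanced vectors that we need are *alternating tents*. Take integers $j$ and $L\ge1$ with $j-L\ge n/2$ and $j+L\le n$, and set

$$h_k=\max\left\{0,1-\frac{|k-j|}L\right\},\qquad a_k=(-1)^{k-1}\frac{h_{k-1}+h_k}{nr_k}.\tag{13}$$

The sum defining $\log t_k$ telescopes to give $V\log t_k=(-1)^kh_k/n$. Taking $k=0$ shows that $a$ is balanced. Because $M_k=\frac12(\log t_{k-1}+\log t_k)$, adjacent terms nearly cancel:

$$VM_k=(-1)^k\frac{h_k-h_{k-1}}{2n}.$$

This has magnitude $1/(2nL)$ at $2L$ sites and vanishes elsewhere. Consequently,

$$|a_k|\le2K,\qquad\|a\|_2^2\asymp L,\qquad\mathcal I(a)\le C\left(\frac1{n^3L}+\frac L{n^5}\right)\le\frac C{n^3L}.\tag{14}$$

**Proof of Theorem 2:** *Lower bounds.* Apply Lemma 5 to a single tent with $j=\lceil3n/4\rceil$ and $L=\lfloor n/8\rfloor$. By Eq. **14**, this proves the local assertion. For $\eta>0$, center the neighborhood at $r_k=g_k=1/n$, $\beta=0$, and take $\rho=\min\{\eta,\log K,1\}\asymp\eta$. This gives $R^*\ge\kappa\min\{\eta^2,n^4/N\}$.

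For the remaining term, fix $\beta=0$ and $g_k=1/n$. Draw the $nr_k$ independently from a squared-cosine density on $[1/K,K]$. For $j>n/2$ take $V=n^{-1}\partial/\partial r_j$, so that $J\le C$. The score $V\log P_x(k)$ is zero for $k<j$, lies in $[0,K]$ for $k=j$, and equals $-x/n$ for $k>j$. The information is thus at most $K^2P_x(j)+(x/n)^2S_j(x)\le C/n$, as in Eq. **12**. Also $V\theta_j=(1-\theta_j)/(nc)\ge\kappa/n$. Summing Lemma 3 over $j$ gives $R^*\ge\kappa\min\{1,n/N\}$. The two bounds together give the lower half of Eq. **10**.

*Algorithm 1.* We claim that $R\le Cn^4/N$. By Eq. **4** we may assume $N\ge n^4$. Since $e_n=0$, Lemma 2 gives $|e_k|\le2Z_{[1,n]}$ on $\mathcal E$. Lemma 1 and Eqs. **4** and **9** then give $R\le Cn^2\cdot n^2/N+Cn^2/N$.

*The two-channel estimator.* Before normalization, the estimator in Eq. 30 of ref. 1 is

$$\hat r_k=\log\left(1+\frac{X_{1,k}}{X_{1,>k}}\right)-\log\left(1+\frac{X_{0,k}}{X_{0,>k}}\right),$$

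where $X_{x,>k}=\sum_{l>k}X_{x,l}$. We may assume $N\ge n$. The population ratio $Q_x(k)/Q_x(>k)$ is within a factor $e^{\pm2\eta}$ of $e^{\lambda_k(x)}-1=O(1/n)$. The population value of $\hat r_k$ is therefore $r_k+O(\eta/n)$.

Outside an event of probability $O(1/N)$, both complete-fragment counts exceed half their means. Each empirical ratio then differs from its population value by at most

$$C\left|\frac{X_{x,k}}{N_0}-Q_x(k)\right|+\frac Cn\left|\frac{X_{x,>k}}{N_0}-Q_x(>k)\right|,$$

which has second moment $O(1/(nN))$. Eq. **4** gives $R\le C\min\{1,\eta^2+n/N\}$. ∎

## Random Efficiencies and Additional Reagents

Algorithm 1 accumulates noise over the whole molecule because it starts from the single known value $t_n=1$. We describe two ways to restart it at intermediate sites.

The first uses the fact that independent efficiencies have small alternating sums. By Eq. **3**, $(s_k^2-1)/y_{0,k}=1/(b_ku_k)$, so we can choose a starting value that makes the fitted alternating sum vanish.

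**Algorithm 2** (for $n^3\le N\le n^5$):

1. Perform step 1 of Algorithm 1. Put $L=\lceil(N/n^3)^{1/2}\rceil$ and partition the sites into intervals with lengths in $[L,2L)$.
2. In each interval $I$, with last site $j$, run Eq. **5** from $\hat t_j=\tau$ and form
$$A(\tau)=\sum_{k\in I}(-1)^{j-k}\,\frac{\hat s_k(\tau)^2-1}{\hat y_{0,k}}.$$
3. Choose a positive zero $\tau$ of $A$, or $\tau=1$ if there is none. Use this run to compute $\hat r_k$ for $k\in I$.

Call a density *smooth* if it is $C^1$ on $\mathbb R$ and has finite Fisher information.

**Theorem 3.** *Let $\beta_1,\dots,\beta_n$ be independent and identically distributed in $[-K,K]$, average the risk over them, and put*

$$B=\min\left\{1,\ \sqrt{n^3/N},\ n^4/N\right\}.$$

*(a) For every regular $(r,g)$, the risk is at most $CB$ if one uses Algorithm 2 when $n^3\le N\le n^5$ and Algorithm 1 otherwise.*

*(b) Suppose that $\beta_k$ has a fixed smooth density, and that the $nr_k$ and $ng_k$ are also drawn independently from fixed smooth densities supported in $[1/K,K]$. Then every one-reagent design and estimator has average risk at least $\kappa B$, where $\kappa$ also depends on the three densities.*

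The second way uses two reagents. Equating the two expressions for $t_j$ in Eq. **7** gives

$$d_j^\nu s_j-d_{j+1}^\nu s_{j+1}^{-1}=m_j^\nu-m_{j+1}^\nu,\qquad\nu=1,2.\tag{15}$$

These are two linear equations in the shared unknowns $s_j$ and $s_{j+1}^{-1}$. For fixed $\delta>0$, call an index $j<n$ *contrasting* if

$$n^2\left|r_j^1r_{j+1}^2-r_j^2r_{j+1}^1\right|\ge\delta,$$

where superscripts on $r$ label the reagents. Let $\mathcal C(L,\delta)$ be the set of regular two-reagent parameters for which every set $\{k,\dots,k+L-1\}$ with $1\le k\le n$ contains $n$ or a contrasting index.

**Algorithm 3:**

1. Sequence a control and doses 1 and 2 of each reagent. Perform step 1 of Algorithm 1 for both reagents.
2. Accept $j<n$ if the empirical version of Eq. **15** has determinant at least $\delta/(4K^2)$ in magnitude. In that case, solve it for an estimate $\tilde s_j$ of $s_j$.
3. Run Eq. **5** for each reagent from $\hat t_n=1$, replacing $\hat t_j^\nu$ by $\max\{1,\hat m_j^\nu-\hat d_j^\nu\tilde s_j\}$ at every accepted $j$. Compute $\hat r_k^\nu$ as before.

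**Theorem 4.** *(a) On $\mathcal C(L,\delta)$, Algorithm 3 has risk at most $C_\delta\min\{1,n^3L/N\}$.*

*(b) If $1\le L\le n/4$ and $\delta\le(\sqrt K-1)/2$, every design and estimator has risk at least $\kappa\min\{1,n^3L/N\}$ somewhere in $\mathcal C(L,\delta)$.*

*(c) Consider any regular parameter with $q$ reagents, where $n\ge2(q+1)$, and any $0<\rho\le1$. Every design and estimator has risk at least $\kappa_q\min\{\rho^2,n^3/N\}$ somewhere in its $\rho$-neighborhood.*

Theorems 3 and 4 are proved in *SI Text*.

## Results

The table gives the depth that is necessary and sufficient, up to constants, for risk $\epsilon^2$ on regular molecules. Here $\epsilon$ is below a sufficiently small constant, and each row carries the assumptions of its theorem.

| Setting | Reads | Channels that suffice | Theorem |
|---|---|---|---|
| One reagent, $\epsilon\ge C\eta$ | $n/\epsilon^2$ | 2 | 2 |
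| One reagent, $\epsilon\le\kappa\eta$ | $n^4/\epsilon^2$ | 3 | 2 |
| One reagent, independent log-efficiencies with a fixed smooth density | $\min\{n^3/\epsilon^4,\ n^4/\epsilon^2\}$ | 3 | 3 |
| Two reagents with contrast spacing $L$, bounded bias | $n^3L/\epsilon^2$ | 5 | 4 |

The first two rows show how far the estimator of ref. 1 can be improved. It reaches the accuracy set by the bias at the optimal depth. Asking for a sufficiently large constant factor more accuracy multiplies the required depth by order $n^3$, whatever method is used. For $n=200$, roughly the length of the molecules in ref. 1, $n^3$ is $8\times10^6$ and $n^4$ is $1.6\times10^9$. These numbers indicate scale only, since we have not computed the constants.

## Interpretation

The exponents have a simple informal explanation. For small per-site rates, Eq. **3** becomes

$$y_{x,k}\approx\left(b_ke^{G_k}g_k\right)\left(1+x\frac{r_k}{g_k}\right)e^{xM_k}.$$

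The first factor is absorbed by the unknown efficiency. The second reveals reactivity only relative to natural drop-off, which is why dividing a treated channel by its control does not solve the problem. The scale of the reactivities must come from the third factor. This is the signal decay that the usual analysis seeks to remove.

Each site measures its $M_k$ with error of order $\sqrt{n/N}$. A single reactivity is of order $1/n$, so resolving it takes $n^3$ reads. Furthermore, $M_k$ is the cumulative reactivity at the *middle* of site $k$. Differences of the $M_k$ therefore give only the sums $r_k+r_{k+1}$. Separating neighbors requires an alternating sum along the molecule, which multiplies the variance by $n$. A similar undamped alternating error is known for the trapezoidal rule applied to Volterra equations of the first kind (13). There it can be avoided by choosing another quadrature rule. Here Lemma 4 shows that it is a property of the data at every dose.

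Random efficiencies and contrasting reagents both shorten the alternating sum. This is why a suitable second reagent can save a factor of $n$ in the worst case, while further concentrations of the first cannot.

## Discussion

Unknown capture efficiencies leave the two-channel SHAPE-Seq experiment unidentified. A third channel restores identifiability and retains an explicit ML solution whenever that solution is feasible. For regular molecules, however, removing the bias computationally takes a depth that is cubic or quartic in length. This gives a quantitative reason to reduce or calibrate the bias at the bench (7, 8).

Our upper bounds assume an exact dose ratio, rates linear in dose, and efficiencies shared across channels. They also exclude completely unreactive sites and large drop-off spikes, although Theorem 1(b) allows both. We have not tested the algorithms on experimental data. The minimax lower bounds carry over to any larger model that contains ours. They do not cover efficiencies that are measured separately or confined to a low-dimensional family, and they do not cover random priming or mutational readouts. Determining the cost of capture bias in those settings, and for profiles with unreactive sites, is a natural next step.

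## SI Text

**Proof of Lemma 1.** Binomial moments give $\mathbb E\varepsilon_{x,k}^2\le Cn/N$ and $\mathbb E\varepsilon_{x,k}^4\le C(n/N)^2$ for all $k$, and $\mathbb E\varepsilon_{x,n+1}^2\le C/N$. Chebyshev's inequality and a union bound give the first assertion.

On $\mathcal E$, each of $\alpha_k$ and $\alpha'_k$ is a function of the six variables $\varepsilon_{x,k},\varepsilon_{x,n+1}$. It vanishes at the origin and has bounded first and second derivatives, because the radicand is bounded away from zero. Thus each has the form

$$\sum_x\left(w_{x,k}\varepsilon_{x,k}+w'_{x,k}\varepsilon_{x,n+1}\right)+O\Big(\sum_x\left(\varepsilon_{x,k}^2+\varepsilon_{x,n+1}^2\right)\Big),$$

with bounded deterministic coefficients, into which we absorb the signs $(-1)^k$. Summed in absolute value over $I$, the remainders have second moment $O(|I|^2n^2/N^2)$ and the complete-fragment terms have second moment $O(|I|^2/N)$. Both are $O(|I|n/N)$.

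It remains to treat the first terms. Fix a channel with reads $Y_1,\dots,Y_{N_0}$, and put

$$F_j(k)=\frac{w_{x,k}\mathbf 1\{k\in I,\ k\le j\}}{N_0Q_x(k)}.$$

The partial sum up to site $j$ is $\sum_i\bigl(F_j(Y_i)-\mathbb EF_j(Y_i)\bigr)$. By symmetrization, the second moment of its maximum over $j$ is at most $4\,\mathbb E\max_j|\sum_i\sigma_iF_j(Y_i)|^2$, where the $\sigma_i$ are independent random signs. Given the reads, the last sum is a martingale in $j$. Doob's inequality therefore gives the bound

$$16\sum_{k\in I}\frac{w_{x,k}^2}{N_0Q_x(k)}\le\frac{C|I|n}N.$$

Every sum over a subinterval is a difference of two partial sums. ∎

**Proof of Lemma 3.** Condition on the external randomization. There are then finitely many read sequences, and each has a likelihood $p=\prod_iQ_{x_i}(k_i)$ whose doses are determined by the sequence. Integration by parts over the parameter gives

$$\sum_{\text{sequences}}\int(\hat\psi-\psi)\operatorname{div}(fpV)=\mathbb E\,V\psi.$$

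The left side equals $\mathbb E\bigl[(\hat\psi-\psi)\bigl(V\log p+\operatorname{div}(fV)/f\bigr)\bigr]$. Given the parameter, $V\log p$ is a sum of $N$ martingale differences, each with conditional variance at most $I_0$. The second factor thus has second moment at most $NI_0+J$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 3(a).** For $N\le n^3$ use Eq. **4**, and for $N\ge n^5$ use the bound $Cn^4/N$ for Algorithm 1. In the remaining range, fix an interval $I$ with last site $j$ and work on $\mathcal E$.

Each step of Eq. **5** is nonincreasing, and $\hat s_k$ is nonincreasing in $\hat t_k$. Hence every term of $A(\tau)$ is continuous and nonincreasing in $\tau$. Define

$$A^*=\sum_{k\in I}(-1)^{j-k}\frac{s_k^2-1}{\hat y_{0,k}}=\sum_{k\in I}\frac{(-1)^{j-k}}{b_ku_k}\cdot\frac{y_{0,k}}{\hat y_{0,k}}.$$

Without its last factor, this sum has variance $O(L)$ by independence. Its mean is then $O(1)$, because $1/u_k$ is monotone and bounded and the $b_k$ have a common law. Restoring the factor adds a term with second moment $O(L^2n/N)$ on $\mathcal E$. Thus $\mathbb E[(A^*)^2\mathbf 1_{\mathcal E}]\le CL$. By Lemma 1,

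$$W=Z_I+\frac{|A^*|+1}{nL}\qquad\text{satisfies}\qquad\mathbb E[W^2\mathbf 1_{\mathcal E}]\le C\left(\frac{Ln}N+\frac1{n^2L}\right).$$

We claim that $|\hat r_k-r_k|\le CW$ for $k\in I$. Put $\Delta=C_1W$, with $C_1\ge1$ to be chosen, and let $\kappa_0$ be a small constant. If $\Delta>\kappa_0/n$, clipping gives the claim.

Otherwise, start the recursion from $\tau=t_j+\Delta$. Lemma 2 gives $|e_k-\alpha_k|\le\Delta+3Z_I\le4\Delta$ for $k\in I$. We have

$$\frac{\hat m_k-\hat t_k}{\hat d_k}=s_k-\frac{e_k-\alpha_k}{\hat d_k},\qquad s_k\ge1+\frac1{2Kn}.$$

For small $\kappa_0$, this quantity lies in $(1,1+C/n]$ and so equals $\hat s_k$. Hence $\mu_k=1/(s_k\hat s_k)\ge e^{-C/n}$, and every product in Eq. **8** is at least some $\kappa_1>0$ that does not depend on $C_1$. If $C_1\ge6/\kappa_1$, it follows that

$$(-1)^{j-k}(e_k-\alpha_k)\ge\kappa_1\Delta-3Z_I\ge\kappa_1\Delta/2.$$

Since $\hat d_k\asymp1$ and $\hat y_{0,k}\asymp1/n$, we obtain $A(t_j+\Delta)\le A^*-\kappa_2nL\Delta$, with $\kappa_2$ also independent of $C_1$. This is negative once $C_1\ge1/\kappa_2$. In the same way, $A(t_j-\Delta)>0$. So $A$ has a zero, and all its zeros are within $\Delta$ of $t_j$ and hence positive. Lemma 2 and Eq. **9** now prove the claim.

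Summing over sites in Eq. **4** gives

$$R\le C\left(\frac{n^3L}N+\frac1L+\frac{n^2}N\right)\le C\sqrt{n^3/N}.\qquad∎$$

**Proof of Theorem 3(b).** Take integers $j\in[5n/8,7n/8]$ and $1\le L\le n/8$. Let $V$ be the vector field defined at every parameter by Eqs. **11** and **13**. Its information per read is at most $C/(n^3L)$. Since $Vc=0$ and $Vr_j$ is a constant of magnitude at least $1/n$, we have $|\mathbb E\,V\theta_j|\ge1/(Kn)$.

Use the coordinates $\bar r_k=nr_k$, $\bar g_k=ng_k$ and $\beta_k$, with densities $f_r$, $f_g$ and $f_\beta$. Put $v_k=(-1)^{k-1}(h_{k-1}+h_k)$. Then $V\bar r_k=v_k$ and $V\bar g_k=v_k\bar g_k/\bar r_k$, while $V\beta_k$ depends only on $(r,g)$. Therefore

$$\frac{\operatorname{div}(fV)}f=\sum_kv_k\left[\frac{f_r'}{f_r}(\bar r_k)+\frac1{\bar r_k}\left(1+\bar g_k\frac{f_g'}{f_g}(\bar g_k)\right)\right]+\sum_k(V\beta_k)\frac{f_\beta'}{f_\beta}(\beta_k).$$

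The first sum has $2L$ nonzero terms, which are independent and centered with bounded variances. Given $(r,g)$, the terms of the second sum are also independent and centered. Since $|VG_k|\le CL/n$, Eq. **11** gives $\sum_k(V\beta_k)^2\le C(L+L^2/n)\le CL$. Thus $J\le CL$.

Apply Lemma 3 and sum over the $\asymp n$ choices of $j$. The average risk is at least

$$\frac\kappa{N/(n^3L)+L}.$$

The choice $L=\min\{\lceil(N/n^3)^{1/2}\rceil,\lfloor n/8\rfloor\}$ makes this at least $\kappa B$. ∎

**Proof of Theorem 4(a).** We may assume $N\ge n^3$. By Eq. **7**,

$$d_j^\nu=t_j^\nu\frac{r_j^\nu}{g_j}+O(1/n),\qquad d_{j+1}^\nu=t_j^\nu\frac{r_{j+1}^\nu}{g_{j+1}}+O(1/n).$$

At a contrasting index, the determinant of Eq. **15** therefore has magnitude at least $\delta/K^2-C/n$. This is at least $\delta/(2K^2)$ once $n\ge C/\delta$. Define $\mathcal E$ using all five channels, with a threshold small enough in terms of $\delta$. For such $n$, every contrasting index is then accepted on $\mathcal E$. For smaller $n$, replace $L$ by $n$ below, which changes only $C_\delta$.

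At any accepted index, the true pair $(s_j,s_{j+1}^{-1})$ satisfies each empirical equation up to that reagent's residual $\alpha'_{j+1}-\alpha_j$. The inverse of the empirical matrix has norm at most $C_\delta$. The error in each restarted value $\hat t_j^\nu$ is thus at most $C_\delta$ times the sum of $|\alpha_j|+|\alpha'_{j+1}|$ over both reagents.

For every $0\le k\le n$, the nearest index at or above $k$ that is accepted or equals $n$ is at most $k+L$. Lemma 2 is deterministic, so it applies from this data-dependent index. It gives

$$|e_k^\nu|\le C_\delta\left(Z_I^{(1)}+Z_I^{(2)}\right),\qquad I=[k,k+L+1]\cap[1,n],$$

where $Z_I^{(\nu)}$ is computed for reagent $\nu$. Lemma 1 and Eqs. **4** and **9** finish the proof. ∎

**Proof of Theorem 4(c).** The sites above $n/2$ contain at least $n/(4(q+1))$ disjoint intervals of $q+1$ sites. On each interval, balance imposes $q$ homogeneous linear equations. There is thus a balanced vector $a^{(i)}$ supported on it with largest entry 1 in magnitude. The derivatives $VM_k^\nu$ vanish outside the interval and are at most $(q+1)K/n$ in magnitude inside it. Hence $\mathcal I(a^{(i)})\le C_q/n^3$, and Lemma 5 applies. ∎

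**Proof of Theorem 4(b).** Take $\beta=0$, and let $g_k$ and the first reagent's rates all equal $1/n$. Let the second reagent's rates equal $1/n$ and $\sqrt K/n$ on alternate runs of $L$ sites. At each boundary between runs, the contrast is $\sqrt K-1\ge2\delta$.

Set $\rho=\min\{1/4,\frac12\log K\}$. The parameters produced by Lemma 5 are then regular. They rescale both reagents at a site by the same factor, so they multiply each contrast by at least $e^{-2\rho}>1/2$. They therefore lie in $\mathcal C(L,\delta)$.

For $L=1$, use the vectors from part (c). For $2\le L\le n/4$, there are $\asymp n/L$ complete runs $\{iL+1,\dots,(i+1)L\}$ with $iL\ge n/2$. Place in each a tent of half-width $\lfloor L/2\rfloor$ centered at $iL+\lfloor L/2\rfloor$. The two profiles are proportional within a run, so each tent is balanced for both reagents and satisfies Eq. **14** up to constants. Their squared norms sum to $\asymp n$, and Lemma 5 gives risk at least $\kappa\min\{1,n^3L/N\}$. ∎
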